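\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Stochastic Shortest Path Navigation with Polylogarithmically Many Dijkstra Calls and Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot whose moves can slip faces a stochastic shortest path problem, and value iteration solves it in a number of sweeps that grows with the diameter of the map. Recent experiments suggest that a few calls to Dijkstra's algorithm can remove this dependence. We prove that they can, on every undirected map on which moves are local, cost at least one, and can be undone at expected cost at most $\kappa$. With $O(\log^2 n)$ Dijkstra calls and $\tO(\kappa^6/\delta^2)$ sweeps, our algorithm returns a deterministic stationary policy within a factor $1+\delta$ of optimal at all $n$ states. Neither causality nor nonnegative reduced costs are required. For a given start, $\tO(\kappa^2/\delta^2)$ sweeps suffice, even with uneven edge lengths and crashes. For fixed $\kappa$ and $\delta$ this gives a planner with nearly linear work and polylogarithmic parallel depth. Online, a single sweep per episode gives regret of order $\sqrt K$ over $K$ episodes against the best policy, even for adversarial costs. Finally, the dependence on neither $\kappa$ nor $1/\delta$ can be made polylogarithmic unless every problem in $\mathsf P$ can be parallelized.
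\end{abstract}

\section{Introduction}

Navigation software is built around shortest path search, although real actuators are noisy. The model that accounts for the noise is the stochastic shortest path problem (SSP) \cite{bt}. Its standard solver, value iteration, needs at least as many sweeps as there are steps between the start and the goal. Dijkstra's algorithm crosses the whole map in one call, but its exact extensions to SSPs require causality, meaning that every possible outcome of an optimal action lowers the value \cite{vlad,gv}. Even a small lateral slip typically violates this.

Arief, Akarma and Irfan \cite{dora} proposed to use Dijkstra's algorithm as an oracle inside an iteration. Their method, DORA, alternates shortest path calls with local corrections for slip. They argue that the number of iterations need not grow with the map, and their experiments agree. Their analysis shows that the optimal value is a fixed point when certain reduced costs are nonnegative. It does not bound the number of iterations, and its regret guarantee assumes that the fixed point is reached in every episode. The basic question therefore remains. Can a few shortest path calls and a few sweeps solve a stochastic navigation problem on a map of any diameter?

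We answer this question with a different iteration. When moves can be undone, the cost of transporting mass by stochastic actions is within a factor $\kappa$ of the cost of transporting it deterministically. Determinization is then a good \emph{preconditioner} for the SSP, even where it is a poor approximation. Methods developed for deterministic transshipment turn the factor $\kappa$ into $1+\delta$, and they produce a randomized policy that is good on average over a start distribution. To get one policy that is good everywhere, we must find out where the randomized policy is good, and evaluating it by sweeps would bring the diameter back. We show that one short rollout from each state and one Dijkstra call on those rollouts are enough.

The paper has three main results. First, $O(\log^2 n)$ oracle calls and $\tO(\kappa^6/\delta^2)$ sweeps give a deterministic policy that is $(1+\delta)$-optimal at every state (Theorem~\ref{thm:all}). For a given start the bound is smaller, the model is more general, and the whole computation parallelizes (Theorem~\ref{thm:start} and Corollary~\ref{cor:par}). Second, a learner that performs one sweep per episode has regret of order $\sqrt K$ against the best policy (Theorem~\ref{thm:online} and Corollary~\ref{cor:stoch}). Third, unless $\mathsf P$ can be parallelized, these guarantees cannot be extended to exact solution or made independent of $\kappa$ (Theorem~\ref{thm:hard}).

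Sections~\ref{sec:rel} and~\ref{sec:prob} cover earlier work and the model. Section~\ref{sec:meth} gives the algorithms, Section~\ref{sec:hard} the hardness result, and Section~\ref{sec:disc} the scope of the results. The longer proofs are in the appendix.

\section{Related Work}\label{sec:rel}

\subsection{Fast Planning for Stochastic Problems}

Label setting is exact under the causality conditions of \cite{vlad,gv}. Without them, variance reduced value iteration takes time polynomial in the horizon \cite{swwy}. Interior point methods depend only logarithmically on the horizon, but take about $\sqrt n$ iterations and superlinear work on sparse problems \cite{vdb}. For noncausal discretizations of eikonal equations, Mirebeau and Mansour \cite{mm} obtain quasi-linear time at high accuracy by advancing a narrow band across the domain. Our dependence on the accuracy is worse than in these methods. In exchange, the number of sequential rounds is polylogarithmic. We know of no earlier planner for noncausal navigation that combines this with nearly linear work.

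\subsection{Determinization and Abstraction}

Replanning in a determinized model works well in practice \cite{yoon} and can fail badly \cite{lt}. Several hierarchical planners hide the noise inside local controllers and search a deterministic graph above them \cite{lk,isaza,barry}. Their error bounds are stated in terms of the quality of the abstraction. Our rollout graph has the same purpose, but it is sampled from a nearly optimal flow and reaches any prescribed accuracy.

\subsection{Preconditioning for Transshipment}

Our first stage borrows from deterministic flow algorithms. Sherman \cite{sherman} and Becker et al.\ \cite{becker} showed how to boost a crude transshipment solver, and Zuzic \cite{zuzic} did so with multiplicative weights and a dual oracle. Lemma~\ref{lem:mw} adapts this argument to stochastic actions, and the recursion on residuals is Sherman's. Lemma~\ref{lem:R} follows the oblivious routing of Rozho\v{n} et al.\ \cite{rghzl}. Repeatedly removing the sources that are already solved goes back to \cite{becker}, and Li \cite{li} extracts shortest path trees by sampling successors from a flow. In those works a path is itself a certificate of a distance. Under stochastic dynamics it is not, which is the difficulty that Section~\ref{sec:all} addresses.

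\subsection{Online Learning}

For adversarial costs with known transitions and full information, the minimax regret is $\tilde\Theta(\sqrt{D\tau K})$, where $D$ is the SSP diameter and $\tau$ is the hitting time of the best policy \cite{clw}. The algorithm that attains it solves a convex program over occupancy measures in every episode. Policy optimization replaces that program by a policy evaluation \cite{clr}. On slip maps our learner matches this rate up to factors polynomial in $\kappa$ and logarithms, and it performs neither computation.

\section{Problem Formulation}\label{sec:prob}

The map is a connected undirected graph on a set $\Sset$ of $n\ge2$ states, with edge lengths $\ell\in[1,W]$ and shortest path metric $\rho$. There are $m$ state action pairs $e=(s,a)$. Each has a cost $c(e)\ge1$ and a known outcome distribution $P_e$. We write $P_ef$ for the expectation of $f$ at the outcome, and
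\[
(\T f)(s)=\min_a\{c(s,a)+P_{s,a}f\}.
\]
The input size $N$ counts edges and nonzero transition probabilities.

Let $D(s,t)$ be the least expected cost of reaching $t$ from $s$. For the goal $g$, let $V^\star=D(\cdot,g)$, and let $J^\pi(s)$ be the expected cost of a policy $\pi$ until it reaches $g$. A policy is proper if it reaches $g$ with probability one from every state. We allow actions at $g$. They enter the definition of $D$ but do not affect $V^\star$.

\begin{assumption}[Reversibility]\label{as:rev}
(i) Every pair $e=(s,a)$ satisfies $P_e\,\rho(s,\cdot)\le c(e)$. (ii) For a known $\kappa\ge1$ and every ordered pair of adjacent states, $D(s,t)\le\kappa\,\ell(s,t)$.
\end{assumption}

\begin{assumption}[Local moves]\label{as:loc}
All edge lengths equal one, and every outcome of an action at $s$ is $s$ or a neighbor of $s$.
\end{assumption}

\noindent Assumption~\ref{as:rev} is in force throughout. It implies that $D(\cdot,t)$ satisfies the Bellman equation away from $t$ and is attained by a stationary policy \cite{bt}. Assumption~\ref{as:loc} is used only where stated, and it implies Assumption~\ref{as:rev}(i).

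\begin{definition}
A \emph{slip map} satisfies Assumption~\ref{as:loc}, has costs in $[1,c_{\max}]$, and offers for each neighbor of each state an action that reaches it with probability at least $1-\varepsilon$, where $\varepsilon<1/2$.
\end{definition}

On a slip map the robot can follow any walk. It aims at the next vertex, and when it lands on a wrong neighbor it prepends the edge that leads back. The remaining length falls by at least $1-2\varepsilon$ per step in expectation. Hence a walk of length $\lambda$ costs at most $\kappa\lambda$ in expectation, and Assumption~\ref{as:rev} holds, with
\begin{equation}
\kappa=c_{\max}/(1-2\varepsilon).\label{eq:kappa}
\end{equation}
This covers the warehouse model of \cite{dora} without crashes, for every obstacle layout.

Crashes fit Assumption~\ref{as:rev}. Suppose that $e$ crashes with probability $p(e)$, at a penalty $c_{\rm de}\ge\max\rho$, and otherwise acts as on a slip map. Treat a crash as a move to $g$, charge $c+pc_{\rm de}$, and add an action from $g$ to each $t\ne g$ at cost $\rho(g,t)$. Part (i) is immediate. A walk follower that uses the added action after a crash gives part (ii) with $\kappa=\max_e(c(e)+2p(e)c_{\rm de})/(1-2\varepsilon)$.

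We count two resources. An \emph{oracle call} computes shortest paths to one vertex in a graph with $O(N)$ nonnegatively weighted edges. A \emph{sweep} is a step with $\tO(N)$ real arithmetic operations and polylogarithmic parallel depth. Our sweeps are Bellman backups, sparse matrix vector products, and single simulation steps from all states. For an accuracy $\delta\in(0,1]$, the notation $\tO$ hides powers of $L=\ln(2NW\kappa/\delta)$, and of $\ln K$ in the online results.

\section{Method}\label{sec:meth}

\subsection{Flows and Potentials}

Let $A$ be the matrix whose column for $e=(s,a)$ is $\one_s-P_e$. A \emph{demand} is a vector $b$ on $\Sset$ whose entries sum to zero. A \emph{subsolution} is a function $\phi$ with $A^\top\phi\le c$, that is, $\phi(s)\le c(e)+P_e\phi$ for every $e=(s,a)$.

Summing this inequality along a trajectory and taking expectations gives $\phi(s)-\phi(t)\le D(s,t)$. Thus every subsolution is $\kappa$-Lipschitz for $\rho$. This applies to each $D(\cdot,t)$, which is a subsolution. Conversely, every $1$-Lipschitz function is a subsolution by Assumption~\ref{as:rev}(i). In particular $\rho\le D\le\kappa\rho$. Define
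\begin{align*}
\|b\|&=\max\{b\cdot f: f\text{ is $1$-Lipschitz}\},\\
\OPT(b)&=\min\{c\cdot x: x\ge0,\ Ax=b\}.
\end{align*}
By linear programming duality, $\OPT(b)$ is the maximum of $b\cdot\phi$ over subsolutions. Therefore
\begin{equation}
\|b\|\le\OPT(b)\le\kappa\|b\|.\label{eq:equiv}
\end{equation}

\begin{lemma}[From flows to policies]\label{lem:flow}
Let $x\ge0$ and $(Ax)(s)\ge\mu(s)\ge0$ for all $s\ne g$. The policy $\pi(a|s)\propto x(s,a)$, arbitrary where $x$ vanishes, satisfies $\sum_{s\ne g}\mu(s)J^\pi(s)\le c\cdot x$.
\end{lemma}

\begin{proof}
Let $y(s)=\sum_ax(s,a)$ and let $Q$ be the kernel of $\pi$ restricted to $\Sset\setminus\{g\}$. The hypothesis gives $y\ge\mu+Q^\top y$, so $y\ge\sum_{t\ge0}(Q^\top)^t\mu$. The right side counts expected visits. Hence each pair $e$ is used at most $x(e)$ times in expectation.
\end{proof}

\subsection{Potentials from Dijkstra Calls}

The norm $\|b\|$ depends only on the map, so shortest path calls can approximate it.

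\begin{lemma}[Routing matrix]\label{lem:R}
With $O(\log^2(2nW))$ oracle calls and $\tO(1)$ sweeps one can build, with probability at least $1-1/(4n)$, a matrix $R$ with $\tO(n)$ nonzero entries and the following properties. Each row $i$ has a stored walk from a state $y_i$ to a state $z_i$, of length at most $\lambda_i$. For a known $\alpha=O(\log^2(2nW))$, all states $u,v$ and all demands $b$,
\begin{gather}
\|R(\one_u-\one_v)\|_1\le\alpha\,\rho(u,v),\label{eq:Ra}\\
b=\sum_i\lambda_i^{-1}(Rb)_i\,(\one_{y_i}-\one_{z_i}).\label{eq:Rb}
\end{gather}
\end{lemma}

\noindent The proof is in the appendix. Put $f_b=R^\top\sgn(Rb)$, so that $b\cdot f_b=\|Rb\|_1$. By \eqref{eq:Ra} and \eqref{eq:Rb},
\begin{equation}
f_b\text{ is $\alpha$-Lipschitz and }b\cdot f_b\ge\|b\|.\label{eq:oracle}
\end{equation}

\subsection{A Reduced Cost Iteration That Converges}

Algorithm~\ref{alg:bal} keeps a flow, builds a potential from the demand that the flow has not yet met, and rescales each action according to its reduced cost. It approximately minimizes the convex function
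\[
F(x)=c\cdot x+2\kappa\|b-Ax\|.
\]
By \eqref{eq:equiv}, every $x\ge0$ satisfies
\begin{equation}
\begin{split}
F(x)&\ge c\cdot x+2\,\OPT(b-Ax)\\
&\ge\OPT(b)+\OPT(b-Ax).
\end{split}\label{eq:F}
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{Balance}$(b,\theta)$, for $b\ne0$ and $\theta\in(0,1]$}\label{alg:bal}
\begin{algorithmic}[1]
\State $\Gamma\gets1+2\kappa\alpha$, \ $\eta\gets\theta/(4\Gamma^2)$
\State $\Lambda\gets\ln(2\kappa\alpha^2m)$, \ $I\gets\lceil4\Lambda/(\eta\theta)\rceil$
\State $x_1(e)\gets(b\cdot f_b)/(\alpha m\,c(e))$ for all $e$
\For{$i=1,\dots,I$}
\State $\phi_i\gets2\kappa f_{b-Ax_i}$
\State $w_i\gets c-A^\top\phi_i$ \Comment{reduced costs}
\State $x_{i+1}(e)\gets x_i(e)\,(1-\eta\,w_i(e)/c(e))$ for all $e$
\EndFor
\State \Return $\bar x=\frac1I\sum_{i\le I}x_i$, \ $\phi=\frac1{(1+\theta/2)I}\sum_{i\le I}\phi_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Convergence]\label{lem:mw}
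Given \eqref{eq:oracle}, Algorithm~\ref{alg:bal} returns $\bar x\ge0$ and a subsolution $\phi$ with $F(\bar x)\le(1+\theta)\,b\cdot\phi$.
\end{lemma}

\begin{proof}
Assumption~\ref{as:rev}(i) and \eqref{eq:oracle} give $|w_i|\le\Gamma c$, so every $x_i$ is positive. Also by \eqref{eq:oracle},
\begin{equation}
F(x_i)\le c\cdot x_i+\phi_i\cdot(b-Ax_i)=b\cdot\phi_i+w_i\cdot x_i.\label{eq:lin}
\end{equation}
Let $Z_i=c\cdot x_i$. Then $Z_{i+1}=Z_i-\eta\,w_i\cdot x_i$, and $\|b\|/\alpha\le Z_1\le\|b\|$. By \eqref{eq:lin}, $w_i\cdot x_i\ge Z_i-2\kappa\alpha\|b\|$. Induction gives $Z_i\le2\kappa\alpha\|b\|$, and so $\ln(x_{I+1}(e)/x_1(e))\le\Lambda$. Since $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$,
\[
\frac1I\sum_{i\le I}\frac{w_i(e)}{c(e)}\ge-\frac{\Lambda}{\eta I}-\eta\Gamma^2\ge-\frac\theta2 .
\]
This says that $\phi$ is a subsolution.

Next, $\sum_iw_i\cdot x_i\le Z_1/\eta$ by telescoping, and $Z_1\le\|b\|\le F(\bar x)$ by \eqref{eq:equiv} and \eqref{eq:F}. Averaging \eqref{eq:lin} gives
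\[
F(\bar x)\le(1+\theta/2)\,b\cdot\phi+(\theta/4)F(\bar x).
\]
The claim follows from $(1+\theta)(1-\theta/4)\ge1+\theta/2$.
\end{proof}

\begin{theorem}[A given start]\label{thm:start}
Let $\mu$ be a distribution on $\Sset\setminus\{g\}$. Once $R$ is built, $\tO(\kappa^2/\delta^2)$ sweeps give a proper randomized stationary policy $\pi$ and a function $\phi\le V^\star$ with
\[
\mu\cdot J^\pi\le(1+\delta)\,\mu\cdot\phi\le(1+\delta)\,\mu\cdot V^\star .
\]
\end{theorem}

\begin{proof}
Let $\theta=\delta/10$ and $\zeta=\theta/(\kappa n^2W)$. Let $\mu'$ be $\mu$ with $\zeta$ added at each $s\ne g$, and let $b$ be the demand that equals $\mu'$ away from $g$. Run \textsc{Balance}$(b,\theta)$ to get $x^0$ and $\phi$. Shift $\phi$ so that $\phi(g)=0$, which gives $\phi\le V^\star$.

Put $b^1=b-Ax^0$. For $j\ge1$, while $b^j\ne0$, let $x^j$ be the flow returned by \textsc{Balance}$(b^j,1/2)$ and put $b^{j+1}=b^j-Ax^j$. Lemma~\ref{lem:mw} and \eqref{eq:F} give
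\begin{align*}
c\cdot x^j+2\,\OPT(b^{j+1})&\le2\,\OPT(b^j),\\
\OPT(b^{j+1})&\le\tfrac12\OPT(b^j).
\end{align*}
By the first line, every partial sum $x=\sum_jx^j$ has
\[
c\cdot x\le c\cdot x^0+2\,\OPT(b^1)\le(1+\theta)\,\mu'\cdot\phi.
\]
Indicators of states are $1$-Lipschitz, so $\|b^j\|_\infty\le\OPT(b^j)$. Also $\OPT(b^1)\le\OPT(b)\le2\kappa nW$. By the second line, after $O(L)$ runs the residual is at most $\theta\zeta$ in every coordinate. Then $Ax\ge(1-\theta)\mu'$ away from $g$.

Lemma~\ref{lem:flow} now gives a proper policy with $(1-\theta)\,\mu\cdot J^\pi\le(1+\theta)\,\mu'\cdot\phi$. Finally, $\mu'\cdot\phi\le\mu\cdot\phi+\theta\le\mu\cdot\phi+\theta\,\mu\cdot J^\pi$. Rearranging yields $\mu\cdot J^\pi\le(1+5\theta)\,\mu\cdot\phi$.
\end{proof}

\begin{corollary}[Parallel planning]\label{cor:par}
If the edge lengths are polynomially bounded integers, the output of Theorem~\ref{thm:start} can be computed without an oracle in work $\tO(N\kappa^2/\delta^2)$ and depth $\tO(\kappa^2/\delta^2)$.
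\end{corollary}

\begin{proof}
The proof above uses $R$ only through \eqref{eq:oracle}. On undirected graphs with such lengths, the transshipment algorithms of \cite{li,rghzl} compute a $1$-Lipschitz $f$ with $b\cdot f\ge\|b\|/2$ in nearly linear work and polylogarithmic depth. Take $f_b=2f$ and $\alpha=2$.
\end{proof}

\subsection{One Deterministic Policy for Every State}\label{sec:all}

We now add Assumption~\ref{as:loc}. For a sufficiently large absolute constant $C$, set
\[
r=\lceil C\kappa^2L/\delta^2\rceil,\qquad\omega=\delta r/100,\qquad h=\lceil4\kappa r\rceil .
\]

\begin{definition}
The \emph{rollout graph} of a proper stationary policy $\pi$ contains every map edge in both directions, with weight $2\kappa$. In addition, independently from each $s\ne g$, run $\pi$ for $r$ steps or until it reaches $g$. Add an edge from $s$ to the endpoint, whose weight is the cost of this rollout plus $\omega$. The graph is \emph{sound} if each of its edges $(s,y)$ has weight at least $D(s,y)+1$.
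\end{definition}

Dijkstra's algorithm will favor lucky rollouts. The first lemma below shows that the margin $\omega$ pays for this luck. The second shows that one rollout per state is enough when $\pi$ is nearly optimal. The third lets us turn Dijkstra labels into a policy without constructing a controller for each edge. All three are proved in the appendix.

\begin{lemma}[Soundness]\label{lem:sound}
The rollout graph fails to be sound with probability at most $p=\delta/(100n^2)$.
\end{lemma}

\begin{lemma}[One rollout suffices]\label{lem:comp}
The distance $d^\pi(s)$ from $s$ to $g$ in the rollout graph satisfies
\[
\E\,d^\pi\le J^\pi+4\kappa\,(J^\pi-V^\star)+2\omega\,(J^\pi/r+1)
\]
at every state.
\end{lemma}

\begin{lemma}[Finishing sweeps]\label{lem:fin}
Let $d\ge0$ be $2\kappa$-Lipschitz. Put $u_0=d$ and $u_{j+1}=\min\{d,\T u_j\}$. If $s\ne y$ and $D(s,y)\le\kappa r$, then
\[
(\T u_{h-1})(s)\le D(s,y)+d(y)+\delta .
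\]
\end{lemma}

\begin{algorithm}[t]
\caption{Planning for every state}\label{alg:all}
\begin{algorithmic}[1]
\State build $R$ and compute $\rho(\cdot,g)$
\State $U\gets\Sset\setminus\{g\}$, \ $d\gets\infty$
\For{at most $\lceil3\log_2n\rceil$ phases, while $U\ne\emptyset$}
\State let $\mu(s)\propto1/\rho(s,g)$ on $U$
\State get $(\pi,\phi)$ from Theorem~\ref{thm:start}, accuracy $\delta/(200\kappa^2)$
\State $d^\pi\gets\textsc{Dijkstra}(\text{rollout graph of }\pi,\ g)$
\State $d\gets\min\{d,d^\pi\}$
\State $U\gets\{s\in U: d^\pi(s)>(1+\delta/2)\phi(s)+20\omega\}$
\EndFor
\State compute $u_h$ from $d$ as in Lemma~\ref{lem:fin}
\State \Return $\hat\pi(s)\in\arg\min_a\{c(s,a)+P_{s,a}u_h\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Every state]\label{thm:all}
Under Assumptions~\ref{as:rev} and~\ref{as:loc}, Algorithm~\ref{alg:all} uses $O(\log^2n)$ oracle calls and $\tO(\kappa^6/\delta^2)$ sweeps. With probability at least $1-1/n$, its deterministic stationary policy satisfies
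\[
J^{\hat\pi}(s)\le u_h(s)\le(1+\delta)V^\star(s)\quad\text{for all }s.
\]
\end{theorem}

\begin{proof}
Each phase uses one oracle call, $\tO(\kappa^6/\delta^2)$ sweeps for Theorem~\ref{thm:start}, and $r$ sweeps for the rollouts. The last step uses $h+1$ sweeps. This gives the stated counts.

\emph{Each phase halves $U$ in expectation.} Condition on the earlier phases and write $J=J^\pi$. Since $\phi\le V^\star\le J$ and $\rho(\cdot,g)\le V^\star\le\kappa\rho(\cdot,g)$, Theorem~\ref{thm:start} gives
\begin{equation}
\frac1{|U|}\sum_{s\in U}\frac{J(s)-\phi(s)}{V^\star(s)}\le\frac{\delta}{200\kappa}.\label{eq:avg}
\end{equation}
Let $\mathcal G$ be the event that the rollout graph is sound. On $\mathcal G$ we have $d^\pi\ge V^\star\ge\phi$, by the triangle inequality for $D$. Off $\mathcal G$ we still have $d^\pi-\phi\ge-V^\star$. Lemmas~\ref{lem:sound} and~\ref{lem:comp} therefore give, at each state,
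\[
\E[(d^\pi-\phi)\one_{\mathcal G}]\le6\kappa(J-\phi)+\tfrac{3\delta}{100}V^\star+2\omega .
\]
A state that stays in $U$ has $(1+\delta/2)(d^\pi-\phi)>(\delta/2)d^\pi+20\omega$. On $\mathcal G$ this implies $d^\pi-\phi>\delta V^\star/3+13\omega$. By Markov's inequality, the state stays with probability at most
\[
\frac{18\kappa(J-\phi)}{\delta V^\star}+\frac9{100}+\frac2{13}+p .
\]
By \eqref{eq:avg}, the average of this bound over $U$ is below $1/2$.

Hence $U$ ends empty except with probability $n^{-2}$. Adding the failure probabilities of Lemmas~\ref{lem:R} and~\ref{lem:sound} leaves a total of at most $1/n$. Assume from now on that $U$ ends empty and all rollout graphs are sound.

\emph{The greedy policy costs at most $u_h$.} The function $d$ is a minimum of $2\kappa$-Lipschitz functions, and $d(g)=0$. Fix $s\ne g$. Take a phase that attains $d(s)$, and the first edge $(s,y)$ of a shortest path in that phase. Soundness gives $d(s)\ge D(s,y)+1+d(y)$. Also $\rho(s,y)\le r$, so $D(s,y)\le\kappa r$. Lemma~\ref{lem:fin} yields $(\T u_{h-1})(s)\le d(s)$. The sequence $u_j$ is nonincreasing, so
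\[
u_h(s)=(\T u_{h-1})(s)\ge(\T u_h)(s).
\]
Summing along the trajectory of $\hat\pi$ and using $u_h\ge0$ gives $J^{\hat\pi}\le u_h$.

\emph{The labels are accurate.} Every state has left $U$, so $u_h\le d\le(1+\delta/2)V^\star+20\omega$. This proves the claim where $V^\star\ge40\omega/\delta=2r/5$. At any other $s\ne g$, Lemma~\ref{lem:fin} with $y=g$ gives $u_h(s)\le V^\star(s)+\delta\le(1+\delta)V^\star(s)$.
\end{proof}

\subsection{Online Navigation with One Sweep per Episode}

Consider a slip map with start $s_0\ne g$, and take $\kappa$ from \eqref{eq:kappa}. Before episode $k$ an adversary, who may see the past, fixes costs $c_k\in[1,c_{\max}]^m$. They are revealed when the episode ends. Write $J_k$ for expected cost under $c_k$.

The iteration above can be run online because every iterate can be executed. Let $b=\one_{s_0}-\one_g$. Given a flow $x_k$, add for each row $i$ of $R$ a macro action that follows the stored walk. Its direction is given by the sign of $(R(b-Ax_k))_i$, its flow is $|(R(b-Ax_k))_i|/\lambda_i$, and its expected cost is at most $\kappa\lambda_i$. By \eqref{eq:Rb}, the enlarged flow meets the demand $b$ exactly. The learner executes the policy $\pi_k$ that Lemma~\ref{lem:flow} assigns to it, and stops on reaching $g$.

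Starting from $x_1\equiv1/m$, the learner updates by
\begin{gather*}
\phi_k=\kappa f_{b-Ax_k},\qquad w_k=c_k-A^\top\phi_k,\\
x_{k+1}(e)=x_k(e)\,(1-\eta\,w_k(e)),
\end{gather*}
where now $\Gamma=c_{\max}+\kappa\alpha$ and $\eta=1/(2\Gamma\sqrt K)$. This is one sweep. No oracle call is made after $R$ is built.

\begin{theorem}[Regret]\label{thm:online}
For every proper stationary policy $\pi$, with expected number of steps $\tau^\pi$ from $s_0$,
\[
\sum_{k=1}^K\big(J_k^{\pi_k}(s_0)-J_k^\pi(s_0)\big)=\tO\big(\kappa\,\tau^\pi\sqrt K\big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flow},
\[
J_k^{\pi_k}(s_0)\le c_k\cdot x_k+\kappa\|R(b-Ax_k)\|_1=b\cdot\phi_k+w_k\cdot x_k.
\]
The occupancy measure $x$ of $\pi$ has total mass $\tau^\pi$ and satisfies $Ax=b$. Thus $J_k^\pi(s_0)=b\cdot\phi_k+w_k\cdot x$, and the regret is at most $\sum_kw_k\cdot(x_k-x)$.

Let $Z_k=\|x_k\|_1$, so that $Z_1=1$ and $Z_{k+1}=Z_k-\eta\,w_k\cdot x_k$. Telescoping gives $\sum_kw_k\cdot x_k\le1/\eta$. The display above gives $w_k\cdot x_k\ge Z_k-\kappa\alpha n$, so $Z_k\le\kappa\alpha n$ by induction. Since $|w_k|\le\Gamma$, the logarithmic estimate in Lemma~\ref{lem:mw} yields
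\[
-\sum_kw_k(e)\le\ln(\kappa\alpha nm)/\eta+\eta\Gamma^2K
\]
for every $e$. Multiply by $x(e)$, sum over $e$, and substitute $\eta$.
\end{proof}

The feedback model of \cite{dora}, in which only the costs of visited pairs are observed, follows by optimism. The proof is in the appendix.

\begin{corollary}\label{cor:stoch}
On a slip map, let $c$ be fixed and unknown, and let each use of $e$ return an independent sample in $[0,c_{\max}]$ with mean $c(e)$. With $V=V^\star(s_0)$, a learner that makes one sweep per episode has expected regret
\[
\tO\big(\kappa V\sqrt K+c_{\max}\sqrt{mVK}+\kappa^2mn\big).
\]
\end{corollary}

\section{Limits of the Oracle Approach}\label{sec:hard}

Exact solution of general Markov decision processes is $\mathsf P$-complete \cite{pt}. We need a version with a gap that also holds on slip maps.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1/2)$. On slip maps in which every action has an outcome of probability at least $1-\varepsilon$, the following are $\mathsf P$-hard under logarithmic space reductions:
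\begin{enumerate}
\item approximating $V^\star(s_0)$ within a factor $1+1/(8n)$ when $c_{\max}=3$;
\item approximating $V^\star(s_0)$ within a factor $5/4$ when $c_{\max}=O(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Goldwasser, Kalai and Rothblum \cite{gkr} proved that every language in $\mathsf P$ has a public coin interactive proof whose verifier runs in polynomial time and logarithmic space. The clocked configurations of the verifier form an acyclic graph of choice nodes and fair coin nodes, which can be built in logarithmic space. Let $q(s)$ be the least probability of rejection from $s$. Then $q(s_0)\le1/3$ on members of the language and $q(s_0)\ge2/3$ otherwise.

Put $k=\lceil1/\varepsilon\rceil$. Replace each fair coin by a chain of coins that leave the chain with probabilities $1/(k+1),\dots,1/(2k)$. The chain is completed with probability exactly $1/2$. Pad the graph so that it is layered, with $s_0$ in layer $H<n$, the terminal configurations in layer $1$, and $g$ in layer $0$. Each move costs $1$, except that the move from a rejecting terminal to $g$ costs $1+B$. Take the underlying undirected graph as the map, and add a deterministic action of cost $B+2$ along every edge in both directions.

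The function $\mathrm{layer}(s)+Bq(s)$ satisfies the Bellman equation for the original actions. No added action improves it, since such an action lowers the layer by at most one and $0\le q\le1$. It therefore equals $V^\star$. With $B=1$, the two cases are $V^\star(s_0)\le H+1/3$ and $V^\star(s_0)\ge H+2/3$. With $B=6H$, they are $V^\star(s_0)\le3H$ and $V^\star(s_0)\ge5H$.
\end{proof}

On numbers of polynomial length, a sweep and a shortest path call can each be performed in polylogarithmic depth with polynomial work. Suppose that $\mathsf P$ is not contained in randomized $\mathsf{NC}$. Then no algorithm built from these operations can make the total count in Theorem~\ref{thm:all} polylogarithmic in $1/\delta$ for fixed $\kappa$, or polylogarithmic in $\kappa$ for fixed $\delta\le1/4$. In particular, no fixed number of DORA iterations computes $V^\star$ on all slip maps, however small the fixed slip probability is.

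\section{Discussion}\label{sec:disc}

\subsection{Two Roles for the Oracle}

Dijkstra's algorithm first describes the geometry of the map through $R$. These calls do not depend on the action costs, so they are made once and serve every episode. It then joins short rollouts into long routes. Causality is needed in neither role. The first relies on the norm equivalence \eqref{eq:equiv}, and the second on concentration over $r$ steps.

\subsection{Limitations}

The constants and exponents are not optimized, and we report no experiments. Our algorithms differ from DORA, and we do not prove that its damped iteration converges. The transition model must be known, and one way passages that are expensive to reverse make $\kappa$ large. Crashes and uneven edge lengths are covered by Theorem~\ref{thm:start} but not by Theorem~\ref{thm:all} or the online results. Finally, the rollout graph is directed, so we claim nearly linear work together with polylogarithmic depth only for a given start distribution.

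\section{Conclusion}

For fixed accuracy and a bounded cost of undoing a move, stochastic navigation reduces to polylogarithmically many shortest path calls and sweeps, whatever the diameter of the map. The same iteration learns online with one sweep per episode, while exact solution remains $\mathsf P$-hard. The best exponents of $\kappa$ and $1/\delta$, and the case of directed maps, are open.

\appendices
\section{Remaining Proofs}

\subsection{The Routing Matrix}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Let $L_0=\ln(2nW)$ and $j^\ast=\lceil\log_2(nW)\rceil$, and let $C_0$ be a large constant. At each level $j\le j^\ast$ we construct clusters $Q$. Each has a center $z_Q$ within distance $2^j$ of all its members, and a function $\psi_Q\ge0$ supported on $Q$. The functions of one level sum to one. Level $0$ consists of the singletons, and level $j^\ast$ is the single cluster $\Sset$ with center $g$. At these two levels $\psi_Q$ is the indicator of $Q$.

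For $0<j<j^\ast$, draw $k=\lceil C_0L_0\rceil$ independent partitions by random shifts \cite{mpx}. Each state $z$ draws an exponential variable $\xi_z$ of rate $\beta=C_0L_0/2^j$, and $u$ joins the $z$ that minimizes $\rho(u,z)-\xi_z$. This is one oracle call with an added root, and it stores a shortest path from each state to its center. If all shifts are at most $2^j$, then so are all distances to centers.

For every real $t$ we have $\Pr(\xi_z>t+1/(4\beta))\ge e^{-1/4}\Pr(\xi_z>t)$. Condition on the other shifts and sum over $z$. This shows that the minimizer at $u$ wins by more than $1/(4\beta)$ with probability at least $e^{-1/4}>3/4$. In that case the ball of radius $1/(8\beta)$ around $u$ lies in one cluster. By Hoeffding's inequality and a union bound, with probability at least $1-1/(4n)$ this happens in at least $k/2$ partitions for every $u$ and $j$, and all shifts obey their bounds.

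Put $t_Q(u)=\min\{1,8\beta\rho(u,\Sset\setminus Q)\}$. One more call per partition computes these values, by redirecting all edges between clusters to an added root. Let $\psi_Q=t_Q/\sum_{Q'}t_{Q'}$, where the sum runs over the level. The denominator is at least $k/2$, and $\sum_Q|t_Q(u)-t_Q(v)|\le16k\beta\rho(u,v)$. Hence
\begin{equation}
\sum_{Q\text{ at level }j}|\psi_Q(u)-\psi_Q(v)|=O(L_02^{-j})\,\rho(u,v).\label{eq:psi}
\end{equation}
This also holds at levels $0$ and $j^\ast$.

Create a row $i$ for each intersecting pair of clusters $Q,Q'$ at levels $j$ and $j+1$. Set
\begin{gather*}
y_i=z_Q,\qquad z_i=z_{Q'},\qquad\lambda_i=2^{j+2},\\
R_{iu}=\lambda_i\,\psi_Q(u)\,\psi_{Q'}(u).
\end{gather*}
The stored paths from a common member to the two centers form a walk of length at most $\lambda_i$. Each column has at most $j^\ast k^2$ nonzero entries. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. Summing \eqref{eq:psi} over the levels therefore gives \eqref{eq:Ra}.

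Finally, let $\nu_j(u)=\sum_Q\psi_Q(u)\one_{z_Q}$, summed over level $j$. Then
\[
\sum_i\frac{R_{iu}}{\lambda_i}(\one_{y_i}-\one_{z_i})=\sum_{j<j^\ast}\big(\nu_j(u)-\nu_{j+1}(u)\big)=\one_u-\one_g.
\]
Multiplying by $b(u)$ and summing over $u$ gives \eqref{eq:Rb}.
\end{proof}

\subsection{The Rollout Graph}

All three proofs use one concentration bound. Let $f$ be $\kappa$-Lipschitz. Along a trajectory $X_0,X_1,\dots$ with pairs $e_0,e_1,\dots$, stopped after at most $k$ steps, put
\[
M(f)=\sum_t\big(f(X_{t+1})-P_{e_t}f\big).
\]
By Assumption~\ref{as:loc}, each martingale increment lies in an interval of length $2\kappa$ determined by the past. The Azuma--Hoeffding inequality gives, for $z>0$ and either sign,
\begin{equation}
\Pr(\pm M(f)\ge z)\le\exp\big(-z^2/(2k\kappa^2)\big).\label{eq:az}
\end{equation}
These sums are the penalties used in information relaxation duality \cite{bss}.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
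Map edges are sound because $2\kappa\ge\kappa+1$. Consider the rollout from $s$, with endpoint $Y$. For each fixed $y$, the function $D(\cdot,y)$ is a subsolution, so
\[
D(s,y)\le\mathrm{cost}+D(Y,y)-M(D(\cdot,y)).
\]
By \eqref{eq:az}, we have $-M(D(\cdot,y))\le\omega-1$ for all $n^2$ pairs $(s,y)$ at once, except with probability $n^2\exp(-(\omega-1)^2/(2r\kappa^2))$. This is at most $p$ when $C$ is large. On the good event, take $y=Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Fix $s\ne g$ and write $J=J^\pi(s)$. Generate a trajectory of $\pi$ from $s$ in blocks of $r$ steps, stopping at $g$. Block $i$ runs from $Y_{i-1}$ to $Y_i$, with $Y_0=s$ and $Y_\nu=g$. The first block that starts at a given state uses the stored rollout of that state. A later block from the same state uses fresh randomness, and we call it \emph{stale}. A stored rollout is independent of the past when it is first used, so the trajectory has the law of $\pi$. Costs are at least one, so $\E\nu\le J/r+1$.

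A block that is not stale is an edge of the rollout graph. A stale block can be replaced by at most $r$ map edges. If $\sigma$ blocks are stale, then
\begin{equation}
d^\pi(s)\le\text{total cost}+\omega\nu+2\kappa r\sigma.\label{eq:walk}
\end{equation}

To bound $\sigma$, let $G_i\ge0$ be the sum of $c(e_t)+P_{e_t}V^\star-V^\star(X_t)$ over block $i$. Let $M_i$ be $M(V^\star)$ over that block, and put $\xi_i=G_i+(M_i-r/2)^+$. For $i<\nu$ the block costs at least $r$, so
\[
V^\star(Y_i)-V^\star(Y_{i-1})\le-r+G_i+M_i\le\xi_i-r/2 .
\]
Consider the height above the running minimum,
\[
H_i=V^\star(Y_i)-\min_{j\le i}V^\star(Y_j)\ge0 .
\]
We have $H_0=0$ and $H_i\le H_{i-1}+\xi_i$ for $i<\nu$. If block $i+1$ is stale, then $Y_i$ has occurred before and the running minimum does not change at $i$. In that case $H_i\le H_{i-1}+\xi_i-r/2$. Summing gives $r\sigma/2\le\sum_{i\le\nu}\xi_i$.

By optional stopping, $\E\sum_iG_i=J-V^\star(s)$. Since $|M_i|\le2\kappa r$, \eqref{eq:az} shows that, given the past at the start of block $i$,
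\[
\E(M_i-r/2)^+\le2\kappa r\,e^{-r/(8\kappa^2)}\le1/(4\kappa)
\]
when $C$ is large. Thus $2\kappa r\,\E\sigma\le4\kappa(J-V^\star(s))+\E\nu$. Substitute this into \eqref{eq:walk} and use $\omega\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fin}]
Follow an optimal policy from $s$ to $y$, with hitting time $\tau\ge1$, and stop at time $\min\{\tau,h\}$. At every state we have $u_j\le d$, and $u_{j+1}\le c(e)+P_eu_j$ for each available pair $e$. Backward induction gives
\begin{align*}
(\T u_{h-1})(s)&\le\E\big[\mathrm{cost}+d(X_{\min\{\tau,h\}})\big]\\
&\le D(s,y)+d(y)+2\kappa\,\E[\rho(X_h,y)\one_{\tau>h}].
\end{align*}
Here $\rho(X_h,y)\le h+D(s,y)\le2h$. If $\tau>h$, the Bellman equation gives
\[
0\le D(X_h,y)=D(s,y)-\mathrm{cost}+M(D(\cdot,y)),
\]
so $M(D(\cdot,y))\ge h-\kappa r\ge h/2$. By \eqref{eq:az}, the error term is at most $4\kappa h\,e^{-h/(8\kappa^2)}$, which is at most $\delta$ when $C$ is large.
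\end{proof}

\subsection{Regret with Sampled Costs}

\begin{proof}[Proof of Corollary~\ref{cor:stoch}]
Let $N_k(e)$ be the number of samples of $e$ recorded before episode $k$, and let $\hat c_k(e)$ be their mean, taken as zero if there are none. Put $N_k^+=\max\{1,N_k\}$ and
\[
\beta_k=c_{\max}\sqrt{\frac{\ln(\Lambda_0N_k^+)}{N_k^+}},\qquad c_k=\max\{1,\hat c_k-\beta_k\},
\]
where $\Lambda_0$ is a sufficiently large polynomial in $\kappa NK$. Run the learner of Theorem~\ref{thm:online} on the costs $c_k$, with one change. As soon as some pair $e$ has been used $N_k^+(e)$ times in the episode, stop recording and follow the stored shortest path to $g$. This fallback costs at most $\kappa n$ in expectation. Let $n_k(e)$ count the recorded uses in episode $k$, and let $S=\sum_{k,e}n_k(e)$.

By Hoeffding's inequality and a union bound over pairs and sample sizes, $0\le c-c_k\le2\beta_k$ holds for all $k$ except with probability $4m/\Lambda_0^2$. Whether it holds for episode $k$ is determined before that episode starts. Since $Z_k\le\kappa\alpha n$, the conditional expected cost of any episode is polynomial in $\kappa N$. Failures therefore add only $O(1)$ to the expectations below.

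Let $B=\tO(\kappa V\sqrt K)$ be the bound of Theorem~\ref{thm:online} for an optimal policy, which has $\tau^\pi\le V$. Truncating an episode only lowers its recorded cost, so
\[
\E S\le\E\sum_kc_k\cdot n_k\le KV+B+O(1).
\]
Because $n_k\le N_k^+$, we have $\sum_kn_k(e)/\sqrt{N_k^+(e)}\le3\sqrt{N_{K+1}(e)}$ \cite[Lemma 19]{joa}. The Cauchy--Schwarz inequality then gives
\[
\sum_k\beta_k\cdot n_k\le3c_{\max}\sqrt{mS\ln(\Lambda_0S)}.
\]
Each fallback doubles a count or makes it positive, so there are at most $m(1+\log_2S)$ fallbacks. By Jensen's inequality, the expected regret is
\[
B+\tO\big(c_{\max}\sqrt{m(KV+B)}+\kappa nm\big).
\]
The inequality $c_{\max}\sqrt{mB}\le B+\kappa^2m$ completes the proof.
\end{proof}

\end{document}
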